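# CYCLES OF PROXIMITY MAPS THAT ARE FAR FROM OPTIMAL IN EVERY ORDER

Claude

*Autonomous unpublished manuscript*

Periodic projection onto several convex sets is examined as a means of finding a point near all of them. Let $K_1,\dots,K_m$ ($m\ge2$) be nonempty closed convex sets in a real Hilbert space, with proximity (nearest point) maps $P_j$. Put
$$f(x)=\sum_j\|x-P_jx\|^2,\qquad f^*=\inf f,\qquad R_j=\alpha P_j+(1-\alpha)I\quad(0<\alpha<2).$$
An *order* is one of the $(m-1)!$ cyclic permutations $\sigma$ of the indices, $\sigma j$ being the predecessor of $j$. A *cycle* of order $\sigma$ consists of points with $x_j=R_jx_{\sigma j}$, and its *centre* is their mean. Thus cycles correspond to fixed points of the composition of the $R_j$.

For $m=2$ and $\alpha=1$, Cheney and Goldstein [1, Theorem 2] identified the cycles with the pairs of nearest points, so that centres minimize $f$. It is shown here that for $\alpha=1$ every centre satisfies $f\le\csc^2(\pi/m)f^*$, and that this factor is exact. The main example shows that the best choice of order helps little: for $m\ge20$ there are $m$ polytopes in $E^{m^2+1}$ for which $f>\frac14\csc^2(\pi/m)f^*$ on the convex hull of every cycle of every order. The constant $\frac14$ is asymptotically exact. For general $\alpha$, among families having cycles of all orders, the worst relative error of the best order is determined within an absolute factor. It tends to zero as $m\to\infty$ precisely when $\alpha=o(m^{-3/4})$, whereas a prescribed order requires $\alpha=o(m^{-1})$. Lengths of cycles and linear inequalities are treated at the end.

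For $m\ge3$, no functional independent of the sets has the unrelaxed cycles as its minimizers [2]. That theorem does not measure how far from optimal they can be. The limit $\alpha\to0$ for fixed sets is studied in [3; 4], and an extension of [1] by a different algorithm in [5]. The iteration is an incremental gradient method, and for $\alpha=O(1/m)$ error estimates of size $\alpha^2m^2$ (prescribed order) and $\alpha^2m$ (random order) are familiar in that theory [6]. Lower bounds covering all permutations appear in [7], where they concern the speed of convergence for strongly convex sums. I have not found the exact factors above, or the exponent $3/4$, in earlier work. The skew operator used below comes from [8], and Theorem 3 is in the spirit of the interpolation theorems of [9].

Throughout,
$$n=m-1,\qquad \beta=\frac{\alpha}{2-\alpha},\qquad c=\cot\frac\pi m,\qquad \kappa=\frac{m-2}{3},\qquad W=1+\beta^2c^2 .$$
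An *array* is an $m$-tuple of vectors. We write $\langle u,v\rangle=\sum_j(u_j,v_j)$ and $|u|^2=\langle u,u\rangle$, and call $u$ *balanced* if $\sum u_j=0$. Let $Z$ be the space of balanced arrays of real numbers. On $Z$ the shift $(S_\sigma u)_j=u_{\sigma j}$ is orthogonal, with simple eigenvalues $e^{2\pi ik/m}$, $1\le k\le n$. Hence
$$C_\sigma=(I+S_\sigma)(I-S_\sigma)^{-1}$$
is skew-symmetric, with eigenvalues $i\cot(\pi k/m)$, and it determines $\sigma$. Put $A_\sigma=I+\beta C_\sigma$. These operators act coordinatewise on balanced arrays of vectors, and
$$\langle u,A_\sigma u\rangle=|u|^2,\qquad |A_\sigma u|^2=|u|^2+\beta^2|C_\sigma u|^2,\qquad |C_\sigma u|\le c|u|.\tag{1}$$
We also use the classical identity $\sum_{k=1}^n\cot^2(\pi k/m)=n\kappa$.

**Lemma 1.** *The cycles of order $\sigma$ are the arrays $x_j=b+\beta((I+C_\sigma)u)_j$ for which $u$ is balanced and $p=A_\sigma u$ satisfies*
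$$b+p_j\in K_j,\qquad (u_j,\,q-b-p_j)\ge0\quad\text{for all }j\text{ and all }q\in K_j.\tag{2}$$
*Here $b$ is the centre and $x_j-x_{\sigma j}=2\beta u_j$. If $z+y_j\in K_j$ for some point $z$ and all $j$, then*
$$\langle u,y\rangle\ge|u|^2.\tag{3}$$
*All cycles of one order have the same $u$, called their step array.* (For $\alpha=1$, compare [8].)

**Proof.** Since $I+C_\sigma=2(I-S_\sigma)^{-1}$, every array $x$ has a unique representation of the stated form, with $b$ its mean and $x-S_\sigma x=2\beta u$. Then $x_{\sigma j}=b+p_j-(1+\beta)u_j$. As $\alpha(1+\beta)=2\beta$, the equation $x_j=R_jx_{\sigma j}$ is equivalent to $P_jx_{\sigma j}=b+p_j$. By the usual criterion for a nearest point, this is (2).

Summing (2) over $j$, and using (1) and $\sum u_j=0$, gives (3). If $u',p'$ belong to a second cycle of order $\sigma$, then (3) gives $\langle u,p'-p\rangle\ge0$ and $\langle u',p-p'\rangle\ge0$. The sum of the left sides is $-|u-u'|^2$, so $u=u'$.

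**Theorem 1.** *The centre $b$ of any cycle satisfies $f(b)\le Wf^*$. No smaller factor is valid, even for $m$ lines in $E^3$.*

**Proof.** Taking $y_j=P_jz-z$ in (3) gives $|u|^2\le f(z)$ for every $z$. Thus
$$|u|^2\le f^*,\tag{4}$$
and $f(b)\le|p|^2\le W|u|^2\le Wf^*$.

For the example, write $E^3=\mathbb C\times\mathbb R$, and take $\sigma j=j-1\pmod m$ and $u_j=e^{2\pi ij/m}$. Then $p_j=(1-i\beta c)u_j$. Let $K_j$ be the line through $(p_j,0)$ and $(u_j,L)$, where $L>0$. Its direction is orthogonal to $(u_j,0)$, so the origin is the centre of a cycle. The point $(0,L)$ shows that $f^*\le m$. As $L\to\infty$, the value of $f$ at the origin tends to $|p|^2=mW$.

When $m=2$ and $\alpha=1$, the inequality $|p|^2\le Wf^*$ says that $x_1,x_2$ are nearest points, as in [1].

**Theorem 2.** *Suppose that each order $\sigma$ has a cycle, with centre $b^\sigma$. If $\mathbb E$ denotes the mean over all orders, then*
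$$\mathbb E f(b^\sigma)\le\Big[1+\beta^2\big(\sqrt\kappa+c\min(\beta\sqrt\kappa,\tfrac12)\big)^2\Big]f^*.$$

**Proof.** The symmetric operator $\mathbb E\,C_\sigma^TC_\sigma$ on $Z$ commutes with all permutations of the coordinates, and is therefore scalar. Its trace is $n\kappa$. Hence $\mathbb E|C_\sigma v|^2=\kappa|v|^2$ for any fixed balanced array $v$.

Let $u^\sigma$ be the step arrays, and put $v=\mathbb Eu^\sigma$, $w^\sigma=u^\sigma-v$ and $r=(\mathbb E|w^\sigma|^2)^{1/2}$. By (4), $|v|^2+r^2\le f^*$. Testing one cycle against another in (3) gives $|u^\sigma|^2\le\langle u^\sigma,A_\tau u^\tau\rangle$. Average over $\sigma$ and $\tau$ independently. Since $C_\tau$ is skew,
$$|v|^2+r^2\le|v|^2-\beta\,\mathbb E\langle C_\tau v,w^\tau\rangle\le|v|^2+\beta\sqrt\kappa\,|v|\,r .$$
Thus $r\le\beta\sqrt{\kappa f^*}$.

Averaging (3) with $y_j=P_jz-z$, and taking the infimum over $z$, gives also $r^2\le|v|\sqrt{f^*}-|v|^2\le f^*/4$. Finally, by (1) and the triangle inequality,
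$$\mathbb Ef(b^\sigma)\le f^*+\beta^2\,\mathbb E|C_\sigma u^\sigma|^2\le f^*+\beta^2\big(\sqrt\kappa\,|v|+cr\big)^2.$$
Inserting the bounds for $|v|$ and $r$ completes the proof.

Only the summed inequalities (3) have been used. The next two results show that, up to small perturbations, these suffice to prescribe the cycles of all orders at once.

**Lemma 2.** *In some Euclidean space there are balanced arrays $z^\sigma$, one for each order, such that $\langle z^\sigma,A_\tau z^\tau\rangle=|z^\sigma|^2$ for all $\sigma,\tau$, and the vectors $z^\sigma_j$ (all $\sigma$, $j\le n$) are linearly independent.*

**Proof.** On the space $V$ of families $\zeta=(\zeta^\sigma)$, $\zeta^\sigma\in Z$, consider the quadratic forms
$$q_{\sigma\tau}(\zeta)=\langle\zeta^\sigma,A_\tau\zeta^\tau-A_\sigma\zeta^\sigma\rangle .$$
It suffices to find a positive definite operator $G$ on $V$ orthogonal, in the trace inner product, to the symmetric matrices of all these forms. Indeed, write $G=\sum_l\zeta_l\zeta_l^T$. The $\zeta_l$ span $V$, and $\sum_lq_{\sigma\tau}(\zeta_l)=0$. The vectors $z_j^\sigma$ with $l$th coordinate $(\zeta_l^\sigma)_j$ are then as required.

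If there is no such $G$, the separation theorem, applied to the open cone of positive definite operators, yields a nonzero positive semidefinite form $q$ in the span of the $q_{\sigma\tau}$. It may be written
$$q(\zeta)=\sum_{\sigma,\tau}M_{\sigma\tau}\langle\zeta^\sigma,A_\tau\zeta^\tau\rangle=\zeta^TMA\zeta .$$
Here $M$ acts on the index $\sigma$ and has zero row sums, and $A$ is block diagonal with blocks $A_\sigma$. By semidefiniteness, $q(\zeta)=0$ implies $(MA+A^TM^T)\zeta=0$.

Let $\varphi$ be a real function of the order with $M^T\varphi=0$, and put $\zeta^\sigma=\varphi(\sigma)\xi$ with $\xi\in Z$. Then $M^T\zeta=0$, so $q(\zeta)=0$, so $MA\zeta=0$. This means that the function
$$\sigma\mapsto\varphi(\sigma)\langle\eta,A_\sigma\xi\rangle$$
lies in $\ker M$ for all $\xi,\eta\in Z$.

Taking $\eta=\xi\ne0$ shows that $\ker M^T\subset\ker M$. The two kernels have equal dimension, and so coincide. Consequently $\ker M$, which contains the constants, is closed under multiplication by the functions $\sigma\mapsto\langle\eta,A_\sigma\xi\rangle$. These separate the orders, so every function of the order is a polynomial in them. Hence $M=0$, contrary to $q\ne0$.

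**Theorem 3.** *In $E^d$ let an array $y$ and, for each order, a balanced array $u^\sigma$ be given. Put $p^\sigma=A_\sigma u^\sigma$ and $p^0=y$. Suppose that the numbers*
$$\langle u^\sigma,p^\tau\rangle-|u^\sigma|^2\qquad(\tau\text{ an order other than }\sigma,\text{ or }\tau=0)\tag{5}$$
*are either* (a) *all positive or* (b) *all zero. Then for each $\varepsilon>0$ there are sets $K_1,\dots,K_m$ in a Euclidean space containing $E^d$ such that*

(i) *$z+y'_j\in K_j$ for all $j$, for some point $z$ and some array $y'$ with $|y'-y|<\varepsilon$; in particular $f^*\le(|y|+\varepsilon)^2$;*

(ii) *each order $\sigma$ has cycles, and their step array is within $\varepsilon$ of $u^\sigma$;*

(iii) *$f\ge|p^\sigma|^2-\varepsilon$ on the convex hull of every cycle of order $\sigma$.*

*In case* (a) *the sets are compact polytopes in $E^{(m+1)d+2}$. In case* (b) *they are linear manifolds (affine subspaces).*

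**Proof.** We first enlarge the space, perturb the arrays as little as we please, and find vectors $t^\tau$ for which the numbers
$$\big(u^\sigma_j,\;p^\tau_j+t^\tau-p^\sigma_j-t^\sigma\big)\qquad(\tau\ne\sigma)\tag{6}$$
are all positive in case (a) and all zero in case (b).

In case (a), let $\phi_j^\sigma\in(E^d)^m$ have $k$th block $(1-1/m)u_k^\sigma$ for $k=j$ and $-u_k^\sigma/m$ for $k\ne j$. Then $\sum_j\phi_j^\sigma=0$. In $E^d\oplus(E^d)^m$ put
$$\hat u_j^\sigma=u_j^\sigma\oplus\delta\phi_j^\sigma,\qquad \hat p^\sigma=A_\sigma\hat u^\sigma,\qquad \hat p^0_j=y_j\oplus0,\qquad t^\tau=0\oplus(-p^\tau/\delta).$$
We have $(\hat u_j^\sigma,t^\tau)=\langle u^\sigma,p^\tau\rangle/m-(u_j^\sigma,p_j^\tau)$, whence
$$(\hat u_j^\sigma,\hat p_j^\tau+t^\tau)=\langle u^\sigma,p^\tau\rangle/m+O(\delta^2).$$
For small $\delta>0$ the numbers (6), formed with the new arrays, are positive.

In case (b), take the arrays of Lemma 2 and fix an order $\rho$. Replace $u^\sigma$ by $u^\sigma\oplus\delta z^\sigma$ and $y$ by $y\oplus\delta A_\rho z^\rho$, and recompute the $p^\tau$. The numbers (5) remain zero, and the $u_j^\sigma$ with $j\le n$ are now independent. For each $\tau$ we can therefore choose $t^\tau$ so that
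$$(u_j^\sigma,p_j^\tau+t^\tau)=\langle u^\sigma,p^\tau\rangle/m$$
for all $\sigma$ and all $j\le n$. Since $u^\sigma$ is balanced, the equation for $j=m$ follows by summation. Thus the numbers (6) vanish.

Fix a small $\delta$, and use the original letters for the perturbed arrays. Adjoin unit vectors $e^\tau$ orthogonal to the space so far constructed. In case (a) they are to be distinct vectors of one plane, and in case (b) orthonormal. Put $b^\tau=t^\tau+Le^\tau$ with $L$ large. Let $K_j$ be the convex hull, in case (a), or the affine hull, in case (b), of the points $b^\tau+p_j^\tau$, including $\tau=0$.

Then (i) holds with $z=b^0$. By (6) and Lemma 1, $b^\sigma$ is the centre of a cycle with step array $u^\sigma$, which gives (ii).

Let $b'$ be the centre of any cycle of order $\sigma$. By Lemma 1, $b'+p_j^\sigma$ minimizes $(u_j^\sigma,\cdot)$ on $K_j$. In case (a) the minimizer is unique, so $b'=b^\sigma$. In case (b) the vector $b'-b^\sigma$ is parallel to every $K_j$, and translation by it preserves $f$. It is therefore enough to prove (iii) for the cycle centred at $b^\sigma$.

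A point of its convex hull is $b^\sigma+s$, where $s$ is orthogonal to the $e^\tau$ and ranges over a bounded set independent of $L$. A point of $K_j$ has the form
$$b^\sigma+p_j^\sigma+D\lambda+L\sum_{\tau\ne\sigma}\lambda_\tau(e^\tau-e^\sigma),$$
where $D$ is a linear map independent of $L$ with range orthogonal to the $e^\tau$, and $\lambda\ge0$ in case (a). The last sum has norm at least $\gamma\|\lambda\|$ for a constant $\gamma>0$. In case (a) this follows by taking its inner product with $e^\sigma$, and in case (b) by orthonormality.

The squared distance between the two points is thus at least
$$\|p_j^\sigma-s+D\lambda\|^2+L^2\gamma^2\|\lambda\|^2.$$
Comparison with $\lambda=0$ shows that the nearest point has $\lambda=O(1/L)$. Hence, uniformly in $s$, as $L\to\infty$,
$$f(b^\sigma+s)\longrightarrow\sum_j\|p_j^\sigma-s\|^2=|p^\sigma|^2+m\|s\|^2 .$$
This proves (iii).

**Theorem 4.** (a) *If $m\ge4$ and $\beta^2m\ge2\pi^2$, there are $m$ compact polytopes in $E^{m^2+1}$, having cycles of all orders, such that*
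$$f>\tfrac14Wf^*>0$$
*on the convex hull of every cycle of every order. In particular this holds for $\alpha=1$ and $m\ge20$.*

(b) *For $m\ge3$ and any $\alpha\in(0,2)$, put*
$$\Gamma=\beta^2\big(\kappa+c^2\min(\beta^2\kappa,1)\big).$$
*There are $m$ linear manifolds in some Euclidean space, having cycles of all orders, such that $f>(1+\Gamma/32)f^*>0$ on the convex hull of every cycle of every order.*

**Proof.** We use balanced arrays with terms in $Z\cong E^n$. Written as rows, the terms form a matrix with zero row and column sums, that is, an operator on $Z$. Then $\langle u,v\rangle=\operatorname{tr}u^Tv$, and $A_\sigma$ acts by left multiplication. Symmetric operators are orthogonal to skew ones, $|I|^2=n$, and $|C_\sigma|^2=n\kappa$.

(a) Let $J_\sigma$ equal $C_\sigma/c$ on the plane belonging to the eigenvalues $\pm ic$, and vanish on its orthogonal complement. It is skew, with exactly two nonzero singular values, both $1$. An eigenvector $\xi$ of $J_\sigma$ for the eigenvalue $i$ satisfies $\xi_{\sigma j}=e^{2\pi i/m}\xi_j$. Its coordinates are distinct, so it determines $\sigma$. Hence the $J_\sigma$ are distinct.

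Take
$$u^\sigma=I-aJ_\sigma,\qquad a=\sqrt{n/2},\qquad y=(2+\eta)I\quad(\eta>0).$$
Then $|u^\sigma|^2=2n<\langle u^\sigma,y\rangle$. Since $C_\tau J_\tau$ is symmetric, the skew part of $p^\tau$ is $\beta C_\tau-aJ_\tau$. Therefore
$$\langle u^\sigma,p^\tau\rangle-|u^\sigma|^2=\langle u^\sigma-u^\tau,p^\tau\rangle=a\langle J_\tau-J_\sigma,\ \beta C_\tau-aJ_\tau\rangle.\tag{7}$$

Put $c'=\cot(2\pi/m)$ and $a'=\beta(c-c')=\beta/\sin(2\pi/m)$. The hypothesis gives
$$a'>\frac{\beta m}{2\pi}\ge\sqrt{m/2}>a.$$
The operator $T=\beta C_\tau-a'J_\tau$ has operator norm $\beta c'$, so
$$\langle J_\sigma,T\rangle\le2\beta c'=\langle J_\tau,T\rangle.$$
Consequently (7) is at least
$$a(a'-a)\langle J_\tau-J_\sigma,J_\tau\rangle=\tfrac12a(a'-a)|J_\tau-J_\sigma|^2,$$
which is positive for $\sigma\ne\tau$.

Theorem 3(a) applies with $d=n$, giving dimension $m^2+1$. By (1), $|p^\sigma|^2=2n+\beta^2(n\kappa+2a^2c^2)$, so
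$$\frac{|p^\sigma|^2}{|y|^2}=\frac{2+\beta^2\kappa+\beta^2c^2}{(2+\eta)^2}.$$
For small $\eta$ this exceeds $W/4$, and it remains to take $\varepsilon$ small. Since $f$ is positive at a centre, Theorem 1 gives $f^*>0$. The same remark applies in (b).

(b) For $0\le t\le1$, take arrays with terms in $Z\oplus Z$:
$$u^\sigma=\sqrt{1-t}\,I\oplus\sqrt t\,(I-\beta C_\sigma),\qquad y=(1+t\beta^2\kappa)\big(\sqrt{1-t}\,I\oplus\sqrt t\,I\big).$$
Then $p^\tau=\sqrt{1-t}\,(I+\beta C_\tau)\oplus\sqrt t\,(I-\beta^2C_\tau^2)$, whose second component is symmetric. It follows that
$$\langle u^\sigma,p^\tau\rangle=\langle u^\sigma,y\rangle=|u^\sigma|^2=n(1+t\beta^2\kappa),$$
so Theorem 3(b) applies. With $\mu=n^{-1}\sum_k\cot^4(\pi k/m)$ we have
$$|p^\sigma|^2=n\big[1+(1+t)\beta^2\kappa+t\beta^4\mu\big],\qquad |y|^2=n(1+t\beta^2\kappa)^2.$$
Thus
$$\frac{|p^\sigma|^2}{|y|^2}-1=\frac{(1-t)\beta^2\kappa+t\beta^4(\mu-t\kappa^2)}{(1+t\beta^2\kappa)^2}.\tag{8}$$

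The Cauchy–Schwarz inequality gives $\mu\ge\kappa^2$. Also $\cot(\pi k/m)\le c/k$ for $k\le m/2$, so $n\kappa\le4c^2$. Since $n\mu\ge2c^4$, it follows that $\mu\ge c^2\kappa/2$.

Choose $t=\min(\frac12,1/(\beta^2\kappa))$. The denominator in (8) is at most $4$, and the numerator is at least
$$\tfrac12\beta^2\kappa+\tfrac12t\beta^4\mu\ \ge\ \tfrac12\beta^2\kappa+\tfrac18\beta^2c^2\min(\beta^2\kappa,1).$$
Hence (8) exceeds $\Gamma/32$, and a small $\varepsilon$ finishes the proof.

**Corollary.** *Let $B=B(m,\alpha)$ be the least constant such that every family of $m$ sets having cycles of all orders has some cycle whose centre satisfies $f(b)\le Bf^*$. For $m\ge3$,*
$$\Gamma/32\le B-1\le2\Gamma .$$
*Thus $B-1$ lies between two absolute positive multiples of*
$$\beta^2m+\min(\beta^4m^3,\ \beta^2m^2).$$
*For fixed $\alpha$, $B/W\to\frac14$ as $m\to\infty$. If $\alpha$ varies with $m$, then $B\to1$ if and only if $\alpha m^{3/4}\to0$, while $W\to1$ if and only if $\alpha m\to0$.*

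**Proof.** The bounds come from Theorems 2 and 4(b), both $c$ and $\kappa$ being comparable to $m$. For fixed $\alpha$ and large $m$, Theorems 2 and 4(a) give
$$W/4\le B\le1+\beta^2(\sqrt\kappa+c/2)^2,$$
and $\sqrt\kappa/c\to0$.

If $B\to1$, then $\beta^2m\to0$. The minimum is then eventually $\beta^4m^3$, and so $\beta m^{3/4}\to0$. The converse and the statement about $W$ are immediate. In these conditions $\beta$ may be replaced by $\alpha=2\beta/(1+\beta)$.

(The loss is due to periodicity. For $\alpha=1$, let the indices be drawn independently and uniformly, and write $d_j$ for distance to $K_j$. The nearest point criterion gives
$$\|P_jx-z\|^2\le\|x-z\|^2-d_j(x)^2+2d_j(x)d_j(z)\le\|x-z\|^2-\tfrac12d_j(x)^2+2d_j(z)^2.$$
By the standard summation, the expected value of $f$ at the mean of the first $N$ iterates has upper limit at most $4f^*$, whatever $m$ is.)

**Theorem 5.** *Let $\alpha=1$. The closed polygon traced by a cycle is at most $m/2$ times as long as any closed curve meeting all the sets. No factor less than $2\lfloor m^2/4\rfloor/m$ is valid, even for linear manifolds taken in the best order. In particular $m/2$ is exact for even $m$.*

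**Proof.** A closed curve of length $\ell$ lies within $\ell/4$ of the midpoint of two points that bisect its length. If it meets all the sets, then $f^*\le m\ell^2/16$. By Lemma 1 and (4), a cycle has length
$$2\sum_j\|u_j\|\le2\sqrt{mf^*}\le m\ell/2.$$

For the example, put $h=\lfloor m/2\rfloor$, and let $y_j=1/h$ for $j\le h$ and $y_j=-1/(m-h)$ otherwise. Take $u^\sigma=y$ for all $\sigma$. By (1), Theorem 3(b) applies. As $\varepsilon\to0$, the lengths of all cycles tend to $4$. The length of the closed polygon through the points in (i), taken in their natural order, tends to $2m/(h(m-h))$. The ratio is $2h(m-h)/m$, as claimed.

**Linear inequalities.** When the $K_j$ are halfspaces, the iteration is the cyclic relaxation method for linear inequalities. When they are hyperplanes, it is Kaczmarz's method. In both cases $f$ is the sum of the squared violations, the rows being normalized, and Theorems 1 and 2 give guarantees that involve no condition number.

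For a prescribed order and $m\ge3$, the factor $W$ is exact for equations and exact within a factor $2$ for inequalities. To see this, take $\sigma j=j-1\pmod m$. Put $\theta_j=(2j+1)\pi/m$ if $4$ divides $m$, and $\theta_j=2j\pi/m$ otherwise, so that no $\cos\theta_j$ vanishes. Fix a unit vector $e\in E^n$. Choose a balanced array $u$ close to $(e\cos\theta_j)$, with $u_1,\dots,u_n$ independent. Then $p=A_\sigma u$ is close to $(e(\cos\theta_j+\beta c\sin\theta_j))$.

Consider either of the systems
$$(u_j,x-p_j)=0\qquad\text{or}\qquad(u_j,x-p_j)\ge0\qquad(1\le j\le m).$$
By Lemma 1 the origin is the centre of a cycle. The equations $(u_j,z+u_j-p_j)=0$ have a solution $z$, because the first $n$ are independent and the sum of all $m$ is trivial by (1). Hence $f^*\le|u|^2$, which tends to $m/2$ as the perturbation vanishes.

The normalized residuals $(u_j,p_j)/\|u_j\|$ at the origin tend to
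$$r_j=|\cos\theta_j|+\beta c\sin\theta_j\operatorname{sgn}\cos\theta_j .$$
For equations, $f(0)$ tends to $\sum r_j^2=Wm/2$. For inequalities only the positive $r_j$ count. The set of angles is symmetric modulo $2\pi$, and at least one of $\pm\theta_j$ gives the residual $|\cos\theta_j|+\beta c|\sin\theta_j|$. The limit is therefore at least $Wm/4$.

The sets constructed in Theorem 4 need not be hyperplanes or halfspaces. Whether a good order gains more for those two classes is not decided here.

## Bibliography

1. W. Cheney and A. A. Goldstein, *Proximity maps for convex sets*, Proc. Amer. Math. Soc. 10 (1959), 448–450.
2. J.-B. Baillon, P. L. Combettes and R. Cominetti, *There is no variational characterization of the cycles in the method of periodic projections*, J. Funct. Anal. 262 (2012), 400–408.
3. Y. Censor, P. P. B. Eggermont and D. Gordon, *Strong underrelaxation in Kaczmarz's method for inconsistent systems*, Numer. Math. 41 (1983), 83–92.
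4. R. Cominetti, V. Roshchina and A. Williamson, *A counterexample to De Pierro's conjecture on the convergence of under-relaxed cyclic projections*, arXiv:1801.03216.
5. Y. Censor and D. Reem, *The best approximation tuple: an extension of the Cheney–Goldstein algorithm and results to the multiple sets case*, arXiv:2609.11105.
6. K. Mishchenko, A. Khaled and P. Richtárik, *Random reshuffling: simple analysis with vast improvements*, Advances in Neural Information Processing Systems 33 (2020).
7. J. Cha, J. Lee and C. Yun, *Tighter lower bounds for shuffling SGD: random permutations and beyond*, Proc. 40th International Conference on Machine Learning (2023).
8. S. Alwadani, H. H. Bauschke, J. P. Revalski and X. Wang, *The difference vectors for convex sets and a resolution of the geometry conjecture*, Open J. Math. Optim. 2 (2021).
9. A. B. Taylor, J. M. Hendrickx and F. Glineur, *Exact worst-case performance of first-order methods for composite convex optimization*, SIAM J. Optim. 27 (2017), 1283–1313.
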